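# A SHORT PROOF OF HOLDEN'S THEOREM ON THE RELATIVE SUPREMUM NORM

Claude

*Autonomous unpublished manuscript*

ABSTRACT Holden's theorem concerns Markov chains with a positive invariant density. It says that the strong Doeblin condition makes every bounded relative error decay geometrically in the supremum norm, and that under detailed balance the condition is necessary for all such errors to vanish. A short, self-contained proof is given. Necessity follows from the Lebesgue decomposition and one countable union, without the existence theorem for small sets or any operator theory. No continuity is assumed, and point masses are allowed.

MATHEMATICS SUBJECT CLASSIFICATION 60J05, 65C05

KEY WORDS Markov chain, strong Doeblin condition, detailed balance, relative supremum norm.

## 1. Introduction

Let a Markov chain have invariant density $\pi>0$ and density $p^i$ after $i$ steps. Theorem 1 of Holden (1999) has two parts. First, the strong Doeblin condition $r^s(y|x)\ge a_s\pi(y)$ makes $\sup_x|p^i(x)/\pi(x)-1|$ contract by the factor $1-a_s$ in $s$ steps. Second, if detailed balance holds and the strong Doeblin condition fails, then some bounded initial relative error does not tend to zero uniformly. This paper proves both parts. The first is Doeblin's classical argument, and the simplification lies in the second.

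The difficulty there is to turn information about each initial density separately into one bound for all pairs of states. Holden starts from a rectangle $A\times B$ of positive measure on which a transition density is bounded below. He routes paths through it in three stages and builds the initial density from one of its sides. The rectangle is deduced from the positivity of a double integral, which is not enough for a merely measurable density, see Example 1. The standard way to supply it is the existence theorem for small sets of Jain and Jamison (1967), whose proof uses martingale differentiation on the product space; see Meyn and Tweedie (1993), Section 5.2.

Another route can be assembled from operator theory. Uniform convergence on each bounded function implies quasi-compactness, see Lotz (1981) and Hervé (2008), and this leads to uniform ergodicity. For reversible chains, the comparison of total variation and separation going back to Aldous and Diaconis (1987) then gives the lower bound. Both routes thus depend on a substantial general theorem.

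The present proof needs neither theorem. It fixes *one* starting point, so that only a single measure has to be bounded below, and any suitable level set of its density will do. Detailed balance turns this into the strong Doeblin inequality for that point. A set of points of positive measure must share the same constants, and the chain reaches this set from everywhere. These are the displays (9) and (10) below.

Several ingredients have precedents. Reversing part of a path is used by Holden and by Aldous and Diaconis. Passing a minorization from a set to the points that reach it uniformly is standard, see Meyn and Tweedie (1993), Chapter 5. Forré (2026) uses the Lebesgue decomposition in place of small sets to prove convergence in total variation, without a rate. In continuous time, Daners and Glück (2018) use duality and smoothing assumptions to pass from individual to uniform lower bounds. Glück and Martin (2020), Corollary 1.2, relate a positivity condition resembling (8) to norm convergence of irreducible, partially integral stochastic semigroups.

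## 2. The chain and its time reversal

As in Holden's paper, $\Omega$ is a Borel subset of $\mathbb R^d$ or a countable set, and $\mu$ is a measure on $\Omega$. The chain has transition density $r(y|x)$ and $s$-step transition density $r^s(y|x)$. Its densities $p^i$ and the probability density $\pi>0$ satisfy, for every $y$,

$$p^{i+s}(y)=\int_\Omega r^s(y|x)p^i(x)\,d\mu(x),\qquad \pi(y)=\int_\Omega r^s(y|x)\pi(x)\,d\mu(x). \tag{1}$$

We also write $\pi$ for the measure $\pi(x)\,d\mu(x)$. The relative error is $R^i=p^i/\pi-1$, and $R^i_M=\sup_x|R^i(x)|$. The *strong Doeblin condition* holds if, for some $s\ge1$ and $a_s\in(0,1]$,

$$r^s(y|x)\ge a_s\pi(y)\qquad\text{for all }x,y\in\Omega. \tag{2}$$

*Detailed balance* means that $r(y|x)\pi(x)=r(x|y)\pi(y)$ for all $x,y$.

The chain and its time reversal have the Markov kernels

$$P(x,dy)=r(y|x)\,d\mu(y),\qquad Q(y,dx)=\frac{r(y|x)\pi(x)}{\pi(y)}\,d\mu(x).$$

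For $n\ge1$ and measurable sets $A,E$ they satisfy

$$\int_A P^n(z,E)\,\pi(dz)=\int_E Q^n(y,A)\,\pi(dy). \tag{3}$$

In particular, both leave $\pi$ invariant. Detailed balance gives $P=Q$, equation (1) becomes

$$\frac{p^{i+s}(y)}{\pi(y)}=\int_\Omega\frac{p^i(x)}{\pi(x)}\,Q^s(y,dx), \tag{4}$$

and integrating (2) in either variable gives the inequalities between measures

$$P^s(x,\cdot)\ge a_s\pi,\qquad Q^s(x,\cdot)\ge a_s\pi\qquad\text{for all }x\in\Omega. \tag{5}$$

Conversely, when $r$ is an ordinary function, one further step recovers (2) from (5) at every pair of points:

$$r^{s+1}(y|x)=\int_\Omega r(y|z)\,P^s(x,dz)\ge a_s\int_\Omega r(y|z)\,\pi(dz)=a_s\pi(y). \tag{6}$$

When $r$ contains point masses, it is notation for a pair of Markov kernels satisfying (3). The evolution of $p^i$, the strong Doeblin condition and detailed balance are then read as (4), (5) and $P=Q$; see also Example 2. We work with the kernels, which covers both cases.

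## 3. The strong Doeblin condition and convergence

THEOREM 1.

(i) If (2) holds with $a_s\in[0,1]$, then

$$|R^{i+s}(y)|\le(1-a_s)R^i_M\qquad\text{for all }i\ge0\text{ and }y\in\Omega. \tag{7}$$

(ii) If detailed balance holds and the strong Doeblin condition fails, then there is an initial density with $R^0_M<\infty$ and $R^i_M\ge1$ for all $i>0$.

This is Holden's theorem, with the bound $1$ in place of an unspecified positive constant. The bound cannot be raised: for the chain on two states that never moves, with $\pi$ uniform, every density has $R^i_M\le1$.

PROOF (i) Since $\int R^i\,d\pi=0$, equation (4) gives

$$R^{i+s}(y)=\int_\Omega R^i(x)\,\bigl(Q^s(y,dx)-a_s\pi(dx)\bigr).$$

By (5), the measure in parentheses is non-negative with total mass $1-a_s$. This proves (7).

(ii) Put $m_n(A)=\inf_x P^n(x,A)$. It is enough to find a set $A$ with $\pi(A)>0$ and $m_n(A)=0$ for all $n\ge1$. Indeed, $p^0=\pi 1_A/\pi(A)$ then has bounded relative error. By (4) and $P=Q$, the function $p^i/\pi=P^i(\cdot,A)/\pi(A)$ has infimum $0$, so $R^i_M\ge1$.

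Suppose that there is no such set, that is,

$$\pi(A)>0\quad\Longrightarrow\quad m_n(A)>0\ \text{ for some }n\ge1. \tag{8}$$

We derive the strong Doeblin condition.

*One starting point.* Fix $x\in\Omega$. Some $P^k(x,\cdot)$, $k\ge1$, is not singular with respect to $\pi$. Otherwise one $\pi$-null set would carry all these measures, and its complement would violate (8). The absolutely continuous part of this $P^k(x,\cdot)$ has $\pi$-density at least $\varepsilon$ on $A$, for some $\varepsilon>0$ and some set $A$ with $\pi(A)>0$. Choose $n$ with $m_n(A)>0$. By (3) and $P=Q$, every measurable $E$ satisfies

$$P^{k+n}(x,E)\ge\varepsilon\int_A P^n(z,E)\,\pi(dz)=\varepsilon\int_E P^n(y,A)\,\pi(dy)\ge\varepsilon\,m_n(A)\,\pi(E). \tag{9}$$

As $\pi$ is invariant, the same lower bound holds at all later times. Hence, for large $j$, the point $x$ belongs to

$$B_j=\{z\in\Omega:\ P^j(z,\cdot)\ge\pi/j\}.$$

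*All starting points.* The sets $B_j$ are measurable, because an inequality between finite measures can be tested on a countable algebra generating the $\sigma$-field. They cover $\Omega$, so $\pi(B_j)>0$ for some $j$. By (8), choose $l$ with $m_l(B_j)>0$. Then, for every $x$ and $E$,

$$P^{l+j}(x,E)\ge\int_{B_j}P^j(z,E)\,P^l(x,dz)\ge\frac{m_l(B_j)}{j}\,\pi(E). \tag{10}$$

Since $P=Q$, this is (5), and (6) gives the pointwise form when $r$ is an ordinary function. Thus the strong Doeblin condition holds, a contradiction. □

REMARK The theorem holds on any measurable space, since the structure of $\Omega$ was used only for the measurability of $B_j$. If (5) fails for all $s$ and all $a_s>0$, choose sets $E_s$ with $m_s(E_s)<\pi(E_s)/s$. Define $B_j$ by testing its inequality only on $E_1,E_2,\dots$. These larger sets are measurable and still cover $\Omega$. Now (10) gives $t\ge1$ and $a>0$ with $m_t(E_s)\ge a\pi(E_s)$ for all $s$. Since $m_n(E)$ is non-decreasing in $n$, this is a contradiction for $s\ge\max(t,1/a)$.

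## 4. Without assuming detailed balance

The same proof shows what replaces the equivalence for a general chain.

COROLLARY 1. The strong Doeblin condition holds if and only if both the chain and its time reversal satisfy $R^i_M\to0$ for every initial density with $R^0_M<\infty$.

PROOF Condition (5) is symmetric in $P$ and $Q$, so Theorem 1(i) gives convergence of both chains.

Conversely, start both chains from $\pi1_A/\pi(A)$, where $\pi(A)>0$. By (4), $Q^n(\cdot,A)$ and $P^n(\cdot,A)$ tend uniformly to $\pi(A)$. So (8) holds for both kernels. In passing from (8) to (10), detailed balance was used only for the equality in (9). Without it, (3) gives the integrand $Q^n(y,A)$, which again has a positive infimum for a suitable $n$. Hence (10) holds for $P$, and by symmetry a bound of the same form holds for $Q$. The larger of the two times and the smaller of the two constants give (5). □

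## 5. Two examples

The examples are not needed for the proofs above.

EXAMPLE 1. A transition density need not be positive on any rectangle of positive measure. This is a known phenomenon, see Kendall and Montana (2002). Let $\Omega=[0,1)$ with addition modulo $1$, Lebesgue measure and $\pi\equiv1$. Take a closed, nowhere dense set $F=-F$ of positive measure, and put

$$r(y|x)=1_F(y-x)/\pi(F).$$

Detailed balance holds. If $r(y|x)>0$ for all $x\in A$ and $y\in B$, then $B-A\subseteq F$. By Steinhaus's theorem, $B-A$ contains an interval whenever $A$ and $B$ both have positive measure. So one of them is null. The rectangle in equation (6) of Holden (1999) therefore needs more than Tonelli's theorem, and in general more than one step of the chain. The proof in Section 3 does not require it.

EXAMPLE 2. For a Metropolis–Hastings chain with a Lebesgue proposal density and $\mu$ equal to Lebesgue measure,

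$$P(x,dy)=t(y|x)\,d\mu(y)+\rho(x)\delta_x(dy).$$

Here $t$ is an ordinary function satisfying detailed balance, and $\rho$ is the rejection probability. The ordinary part $t_s$ of $r^s$ is given by $t_1=t$ and

$$t_{s+1}(y|x)=\int_\Omega t(y|z)\,P^s(x,dz)+\rho(y)t_s(y|x).$$

One might read (2) as a pointwise bound on this part alone, which clearly implies (5). The converse also holds. From (5) we get $\rho(y)^s\le P^s(y,\{y\})\le1-a_s$, so $1-\rho(y)\ge a_s/s$. Then, as in (6),

$$t_{s+1}(y|x)\ge a_s(1-\rho(y))\pi(y)\ge\frac{a_s^2}{s}\,\pi(y)\qquad\text{for all }x,y\in\Omega.$$

Theorem 1 therefore holds under this reading as well.
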